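# ASYMPTOTIC PERFORMANCE OF BAYES CLASSIFICATION WITH RANDOM PROJECTIONS FOR ARBITRARY CLASS DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the smallest probability of misclassification that any classifier can reach once data of dimension $p$ are projected by a Gaussian matrix onto $d\approx\alpha p$ dimensions. The class distributions are arbitrary, apart from a norm bound and an arbitrarily weak white noise component. We show that the projection costs asymptotically as much as keeping all $p$ coordinates and adding white Gaussian noise, whose variance minimizes an explicit scalar function of the unlabeled data distribution. Projection is never worse than this noise. It is also no better, provided the variance of the noise already in the data is uncertain on a scale larger than $p^{-1/2}$, and this scale is sharp. The known formula for projected linear discriminant analysis is the Gaussian instance of this equivalence.

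## 1. INTRODUCTION

Random projection reduces the dimension of the data without looking at them. The practical question is how many dimensions must be kept to reach a given error. Existing answers include generalization bounds for particular classifiers [2, 3], conditions for convex classes to stay separated [4], and measurement bounds for Gaussian mixtures at low noise [5].

Elkhalil, Kammoun, Calderbank, Al-Naffouri and Alouini [1] gave an exact answer for linear discriminant analysis (LDA). For equiprobable Gaussian classes with mean difference $\mu$ and covariance $\mathbf C$, the error after projection is asymptotically

$$\Phi\Big[-\tfrac12\sqrt{\mu^\top(\mathbf C+\delta_d I)^{-1}\mu}\Big],\qquad \operatorname{tr}\mathbf C(\mathbf C+\delta_d I)^{-1}=d, \tag{1}$$

where $\Phi$ is the standard normal distribution function. Related resolvent identities appear in [6], and exact information losses for Gaussian models in [7]. Now (1) is also the Bayes error of the *unprojected* data corrupted by white noise of variance $\delta_d$. Read this way, it makes sense for any classification problem, including those where no linear or quadratic rule is useful.

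In this paper, we prove this equivalence for general class distributions. We assume no independence, log-concavity or concentration, and nothing about the decision boundary. The closest earlier results concern the decoupling principle for random linear estimation [8]. Its formulas for mutual information and mean squared error were proved for i.i.d. signals in [9, 10] and postulated more generally in [11]. For message passing algorithms, non-separable versions are known [12]. These results describe quantities normalized by $p$. A label carries at most one bit, so we need an accuracy of $o(1)$ where they give $o(p)$. At this accuracy the two observations can differ, and we identify the single term responsible.

Our proof borrows the row-by-row analysis and the two-replica computation of [9, 13], the adaptive paths and Hamilton–Jacobi viewpoint of [14, 15], and the calculus of stochastic localization [16]. Section 2 sets up the problem, Section 3 contains the theorem, its proof and its implications, and Section 4 concludes.

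## 2. BAYES CLASSIFICATION WITH RANDOM PROJECTIONS

### 2.1. Bayes classification

Let $x\in\mathbb R^p$ be a datum with label $Y\in\{0,1\}$. The least probability of misclassification from an observation $\mathcal O$ is

$$R(\mathcal O)=\mathbb E\min(\eta,1-\eta),\qquad \eta=\mathbb P[Y=1\mid\mathcal O].$$

As in [1], the distributions are known. They may depend on $p$ in any way.

### 2.2. Random projections and additive noise

Fix $\alpha\in(0,1)$. Let $W$ be a random $\lfloor\alpha p\rfloor\times p$ matrix and let $g\sim\mathcal N(0,I_p)$ be independent of everything else. We compare

$$R^{\rm P}(\alpha)=R(W,Wx)\qquad\text{and}\qquad R^{\rm N}(\tau)=R(\tau,\ x+\sqrt\tau\,g),$$

where the variance $\tau$ may be random. For deterministic $\tau\ge0$, let $f_\tau$ be the density of $x+\sqrt\tau g$. The *equivalent noise variance* $\delta_\alpha(x)$ is the smallest minimizer over $\tau>0$ of

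$$\Psi_{\alpha,x}(\tau)=-\frac2p\,\mathbb E_g\log f_\tau(x+\sqrt\tau g)-(1-\alpha)\log\tau. \tag{2}$$

It does not involve the labels. It depends on $x$ because a general distribution can mix components of different complexity.

The function $\alpha\mapsto\delta_\alpha(x)$ is non-increasing and can jump. We call $\alpha$ *regular* if, for every $c>0$,

$$\lim_{\gamma\downarrow0}\limsup_p\mathbb P[\delta_{\alpha-\gamma}(x)-\delta_{\alpha+\gamma}(x)>c]=0.$$

## 3. MAIN RESULTS

### 3.1. Technical assumptions

**Assumption 1** (Data). *We have*

$$x=u+\sqrt\theta\,n,\qquad\theta=\theta_0+\kappa\zeta,$$

*where $(Y,u,\theta_0)$, $\zeta$ and $n\sim\mathcal N(0,I_p)$ are independent, and:*

- ***Scaling:*** *$\|u\|^2\le Kp$ and $1/K\le\theta\le K$ for a constant $K$.*
- ***Noise level:*** *$0\le\kappa=\kappa_p\to0$, and $\zeta$ has a fixed density $\lambda$ supported in $[-1,1]$, absolutely continuous on $\mathbb R$, with finite Fisher information.*

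The joint law of $(Y,u,\theta_0)$ is otherwise arbitrary, and $\kappa=0$ is allowed. If the bound on $u$ holds only with probability tending to one, we condition on it, which changes every error by $o(1)$.

**Assumption 2** (Projection matrix). *The entries of $W$ are i.i.d. standard Gaussian, independent of the data.*

**Assumption 3** (Uncertain noise level). *$\kappa\sqrt p\to\infty$.*

Assumption 3 is used in one direction only. Section 3.4 shows that its rate cannot be weakened.

### 3.2. Asymptotic performance

**Theorem 1** (Asymptotic performance). *Let Assumptions 1 and 2 hold and let $\alpha$ be regular. Let $\varepsilon>0$, let $U$ be an independent variable with a fixed density on $[-\varepsilon,\varepsilon]$, and set $\tau=\delta_\alpha(x)\mathrm e^{U}$.*

*(i) For every $\alpha_+\in(\alpha\mathrm e^{\varepsilon},1)$,*
$$R^{\rm P}(\alpha_+)\le R^{\rm N}(\tau)+o(1).$$

*(ii) Under Assumption 3, for every $\alpha_-\in(0,\alpha\mathrm e^{-\varepsilon})$,*
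$$R^{\rm N}(\tau)\le R^{\rm P}(\alpha_-)+o(1).$$

*(iii) If $\|\operatorname{Cov}u\|=o(p)$, then at every ratio $\beta\in(0,1)$ the Bayes error given $W$ differs from $R^{\rm P}(\beta)$ by $o(1)$ in probability.*

Since $\varepsilon$ is arbitrary, $\alpha_\pm$ can be as close to $\alpha$ as we wish. The factor $\mathrm e^U$ only prevents the fine digits of $\delta_\alpha(x)$ from revealing the label.

### 3.3. Proof of Theorem 1

We trade rows of $W$ for Gaussian observations, one row at a time. Lemmas 1–4 find the exchange rate, and Lemma 5 shows how the Bayes error changes along the way. We pass to subsequences freely.

#### 3.3.1. Preliminaries

Let $e_1,\dots,e_p$ be the columns of a Haar matrix $O\in SO(p)$. Let $\Pi$ project onto $E_k=\{e_1,\dots,e_k\}^\perp$, and put $N=p-k$. Let $h_s=sx+B_s$, with $B$ an independent standard Brownian motion. Define

$$\mathcal D=\mathcal D_{k,s}=\sigma\big((e_j,e_j^\top x)_{j\le k},\ (h_{s'})_{s'\le s}\big),\qquad R(k,s)=R(\mathcal D_{k,s}).$$

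Then $R(\lfloor\alpha p\rfloor,0)=R^{\rm P}(\alpha)$ and $R(0,s)=R^{\rm N}(1/s)$.

We write $\langle\cdot\rangle=\mathbb E[\cdot\mid\mathcal D]$, and $(x',Y')$ is a conditionally independent copy of $(x,Y)$. A superscript $+$ denotes a quantity at $(k+1,s)$, and $\Delta$ its increment in $k$. Set

$$\eta=\langle Y\rangle,\quad m=\langle x\rangle,\quad\tilde Y=Y-\eta,\quad\tilde x=x-m,\quad\Sigma=\langle\tilde x\tilde x^\top\rangle,\quad V=\operatorname{tr}\Sigma,$$
$$\xi=\|\tilde x\|^2-V,\quad b=\langle\tilde Y\tilde x\rangle,\quad A=\langle\tilde Y\tilde x\tilde x^\top\rangle,\quad\rho=\operatorname{tr}A.$$

The posterior of $x$ lives on $x+E_k$, with density proportional to $f_0(z)\exp(h_s^\top z-s\|z\|^2/2)$. So $\nabla m=\Sigma$ and $\nabla b=A$ as functions of $h_s$. With the innovation Brownian motion $d\hat B=dh-m\,ds$, Itô's formula gives $d\eta=b^\top d\hat B$, $dm=\Sigma\,d\hat B$ and $db=A\,d\hat B-\Sigma b\,ds$. Hence, for smooth $\phi$,

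$$\partial_s\mathbb E\phi(\eta)=\tfrac12\mathbb E\phi''(\eta)\|b\|^2,\quad\partial_s\mathbb EV=-\mathbb E\operatorname{tr}\Sigma^2,\quad\partial_s\mathbb E\|b\|^2=\mathbb E\|A\|_F^2-2\mathbb Eb^\top\Sigma b. \tag{3}$$

Let $\omega=(u,\theta_0)$. We often use the following mixture property.

**(M)** Given $(\mathcal D,Y,\omega,\theta)$, the vector $x$ is Gaussian with covariance $(s+1/\theta)^{-1}\Pi$. In particular $V\ge N/(s+K)$.

Constants $C$ may depend on $K$ and on a compact subset of $\Omega=[0,1)\times(0,\infty)$ containing $(k/p,s)$. "With overwhelming probability" (w.o.p.) means with probability $1-O(p^{-D})$ for every $D$. We write $Z\approx Z'$ if $|Z-Z'|\le c$ w.o.p. for each $c>0$. For variables with bounded moments, w.o.p. bounds pass to conditional expectations up to $o(1)$.

We use four standard facts.

- **(F1)** An $L$-Lipschitz function of a standard Gaussian vector is sub-Gaussian about its mean with scale $L$. For a function of $O$, in Frobenius norm, the scale is $CL/\sqrt p$ [17].
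- **(F2)** If $B\sim\mathcal N(0,sI)$ and $\mathsf v$ is a smooth vector field with symmetric Jacobian, then $\mathbb E(\mathsf v^\top B/s-\operatorname{div}\mathsf v)^2=\mathbb E\|\mathsf v\|^2/s+\mathbb E\|\nabla\mathsf v\|_F^2$ whenever the right side is finite [18].
- **(F3)** On $\mathbb R$, $\|f^{(j)}\|_1\le C\|f\|_1^{1-j/3}\|f'''\|_1^{j/3}$ for $j=1,2$ [19].
- **(F4)** A Gaussian polynomial of degree at most four has $L^3$ norm at most an absolute constant times its $L^2$ norm.

#### 3.3.2. The information density

Define

$$F(k,s)=-\frac2p\log\int_{x+E_k}f_0(z)\,\mathrm e^{B_s^\top(z-x)-s\|z-x\|^2/2}dz-\frac1p\sum_{j=0}^{k-1}\log\frac{2\pi\mathrm e\,p}{p-j}.$$

Itô's formula gives

$$dF=\tfrac1p\|\tilde x\|^2ds+\tfrac2p\tilde x^\top dB. \tag{4}$$

When $k$ increases, the integral is multiplied by the conditional density of the newly observed coordinates at their true value. Completing the square gives

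$$F=-\frac2p\log\int\mathcal N\Big(x+\frac{\Pi B_s}s;\,u',\,\theta'I+\frac\Pi s\Big)\mathbb P(du',d\theta')-\frac{\|\Pi B_s\|^2}{sp}+c_{k,s}, \tag{5}$$

where $\mathcal N$ is the Gaussian density and $c_{k,s}$ is deterministic and bounded. Thus $F(k,s)$ can be computed from $\mathcal D_{k,s}$ up to an error $\approx0$.

A *conditioned model* is obtained by conditioning on an event $\mathcal A\in\sigma(\omega)$ of probability at least $1/p$. This preserves our assumptions and all w.o.p. events. It changes $F$ by $-\frac2p\log(\mathbb P[\mathcal A|\mathcal D]/\mathbb P[\mathcal A])$. This change is $\approx0$, because $\mathbb P[\mathcal A|\mathcal D]\le\mathrm e^{-cp}$ has probability at most $p\,\mathrm e^{-cp}$ given $\mathcal A$.

**Lemma 1** (Profiles). *Along a subsequence, there are a compact set $\mathcal G\subset C(\Omega)$, a probability measure $\nu$ with support $\mathcal G$, and measurable maps $\omega\mapsto G_\omega\in\mathcal G$ whose laws converge to $\nu$, with the following property. After discarding a set of $\omega$ of vanishing probability, $F(k,s)\approx G_\omega(k/p,s)$ in every conditioned model.*

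*Proof.* On $\{\|n\|^2\le2p,\ \|B_s\|^2\le2sp\}$, each $\frac1p\log\mathcal N(\cdot)$ in (5) is bounded and $C$-Lipschitz in $(n/\sqrt p,B_s/\sqrt p,O,\theta)$. The same therefore holds for $F$. Everywhere, $|F|\le C(1+\|n\|^2/p+\|B_s\|^2/p)$. By (F1) and $\kappa\to0$, we get $F\approx\mathbb E[F|\omega]$, and the latter is bounded.

Next, for each $c>0$ there is $\gamma>0$ such that moving $k/p$ and $s$ by at most $\gamma$ changes $F$ by at most $c$ w.o.p. For $s$ this follows from (4). For $k$, consider $j\le\gamma p$ new coordinates. Their conditional density is at most $C^j$ by (M). They lie w.o.p. in a ball of volume at most $(Cp/j)^{j/2}\le\mathrm e^{cp/8}$, so the density at their true value exceeds $\mathrm e^{-cp/4}$ w.o.p.

The numbers $\mathbb E[F(\lfloor tp\rfloor,s)|\omega]$, for rational $(t,s)\in\Omega$, form a random element $T_\omega$ of a compact metrizable product space. Let $\nu$ be a subsequential limit law and $\mathcal G$ its support. By the previous paragraph, $\mathcal G$ is locally equicontinuous, hence a compact subset of $C(\Omega)$ for locally uniform convergence. Let $G_\omega$ be a point of $\mathcal G$ nearest to $T_\omega$. Their distance tends to zero in probability. Discard the $\omega$ for which it exceeds a slowly vanishing threshold. □

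**Lemma 2** (Posterior concentration). *Let $v>0$, and let $(k,s)$ depend on $p$. Suppose that for each $c>0$ there is $\gamma>0$ such that, w.o.p.,*
$$|F(k,s'+\gamma)-F(k,s')-v\gamma|\le c\gamma\quad\text{for } s'-s\in\{-\gamma,-\gamma/2,0,\gamma/2\}.$$
*Then*
$$\|\tilde x\|^2/p\approx v,\qquad\tilde x^\top\tilde x'/p\approx0. \tag{6}$$

*Proof.* We index by time, and inequalities hold w.o.p. The stochastic integral in (4) is $O(p^{-1/2})$ in every $L^j$. So the average of $\|x-m_\sigma\|^2/p$ over each of the four windows is within $2c$ of $v$.

The quantity $\mathbb E[\|x-m_\sigma\|^2|\mathcal D_{k,s}]$ equals $V_s+\|m_s-m_\sigma\|^2$ for $\sigma\le s$, and is at most $V_s$ for $\sigma\ge s$. Comparing the windows on either side of $s$ gives

$$\frac1\gamma\int_{s-\gamma}^s\|m_s-m_\sigma\|^2d\sigma\le6cp.$$

Minkowski's inequality yields $\|\tilde x\|^2/p=v+O(\sqrt c)$. The same display holds at $s_*=s+\gamma/2$. Since the two windows overlap, $\|m_{s_*}-m_s\|^2\le Ccp$.

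Sample $x'$ at time $s$ using independent randomness, and put $\hat x=2(h_{s_*}-h_s)/\gamma$. Then $\tilde x'^\top(x-\hat x)$ is $O(\sqrt p)$ in every $L^j$. So is its conditional expectation given $(\mathcal D_{k,s_*},x')$, which is $\tilde x'^\top(m_{s_*}-\hat x)$. Subtracting gives $\tilde x'^\top(x-m_{s_*})/p\approx0$, and hence $|\tilde x'^\top\tilde x|\le C\sqrt c\,p$. □

#### 3.3.3. The effect of one more row

Let $e=e_{k+1}$, and let $\varphi_v$ be the $\mathcal N(0,v)$ density. Define $g_i$ and $\varsigma$ by

$$g_i(t)\,dt=\mathbb P[Y=i,\ e^\top\tilde x\in dt\mid\mathcal D,e],\qquad\varsigma^2=\frac{\|b\|^2}V+\frac{\operatorname{tr}\Sigma^2+\langle\xi^2\rangle}{V^2}.$$

**Lemma 3** (One row). *Assume (6) and put $\bar v=pv/N$. Then*

$$\mathbb E\big\|g_i-\mathbb P[Y=i|\mathcal D]\,\varphi_{\bar v}\big\|_1\to0, \tag{7}$$

*and for $\phi\in C^3[0,1]$,*

$$\mathbb E\Delta\phi(\eta)=\frac12\mathbb E\,\phi''(\eta)\Big[\frac{\|b\|^2}{pv}+\frac{\|A\|_F^2+\rho^2/2}{(pv)^2}\Big]+o(1)\,\mathbb E\varsigma^2+O(p^{-2}). \tag{8}$$

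*Proof.* Put $X=\tilde x/\sqrt V$, $a=\|X\|^2-1$, $a'=\|X'\|^2-1$ and $q=X^\top X'$. By (6), $V/p\approx v$ and $a,q\approx0$. So $\varsigma^2=\langle\tilde Y\tilde Y'q+q^2+a^2\rangle\approx0$.

Realize $e=w/\|w\|$ with $w$ standard Gaussian in $E_k$. The new observation is equivalent to $(w,y)$, where $y=w^\top X$. Let $Q$ be the law under which $y$ is instead an independent standard normal. For $Z\in\{1,\tilde Y\}$ and fixed $w$, define

$$L_Z(w,y)\varphi_1(y)\,dy=\langle Z\,\mathbf 1\{w^\top X\in dy\}\rangle.$$

The true conditional law of $(w,y)$ is $L_1\,dQ$, and $\Delta\eta=L_{\tilde Y}/L_1$. The Hermite expansion of $L_Z$ in $y$ begins with

$$\Lambda_Z=\langle Z\rangle+y\langle Zw^\top X\rangle+\tfrac12(y^2-1)\langle Z((w^\top X)^2-1)\rangle.$$

Gaussian moments give

$$\mathbb E_QL_Z\Lambda_Z=\mathbb E_Q\Lambda_Z^2=\langle ZZ'(1+q+q^2+aa'/2)\rangle. \tag{9}$$

In particular, $\mathbb E_Q(\Lambda_Z-\langle Z\rangle)^2\le\varsigma^2$ and

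$$\mathbb E_Q\Lambda_{\tilde Y}^2=\|b\|^2/V+(\|A\|_F^2+\rho^2/2)/V^2.$$

Let $T=\{y^2\le30\log p\}$. Its complement has true probability $O(p^{-14})$. Let $\varphi_{X,X'}$ be the joint density of $(w^\top X,w^\top X')$ given $X,X'$. Then

$$\mathbb E_Q\mathbf 1_TL_Z^2=\Big\langle ZZ'\int_T\frac{\varphi_{X,X'}(y,y)}{\varphi_1(y)}dy\Big\rangle.$$

Restricting to the diagonal is legitimate because the densities involved are continuous. This follows from (M), which also gives $\mathbb E\,\mathrm{Gr}^{-1}\le C$ for the Gram determinant $\mathrm{Gr}$ of $X,X'$.

When $a,a',q=o(1)$, the integral equals, up to $O(p^{-14})$, the full Gaussian integral

$$\big((1-q)^2-aa'\big)^{-1/2}=1+q+q^2+aa'/2+O\big((|a|+|a'|+|q|)^3\big).$$

Otherwise it is at most $Cp^{16}\mathrm{Gr}^{-1/2}$, on an event of probability smaller than any power of $p$. Also $\mathbb E|\mathbb E_Q\mathbf 1_{T^c}L_Z\Lambda_Z|=O(p^{-7})$, by Cauchy–Schwarz under the true law. Expanding the square and using (9), we get

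$$\mathbb E\,\mathbb E_Q(\mathbf 1_TL_Z-\Lambda_Z)^2\le o(1)\,\mathbb E\varsigma^2+O(p^{-4}). \tag{10}$$

Thus $\mathbb E\,\mathbb E_Q|L_Z-\langle Z\rangle|\to0$. Since $e^\top\tilde x=y\sqrt V/\|w\|$ and $V/\|w\|^2\approx\bar v$, (7) follows.

For (8), put $H(L,l)=L[\phi(\eta+l/L)-\phi(\eta)]-\phi'(\eta)l$, with $H(0,0)=0$. Then $\langle\Delta\phi(\eta)\rangle=\mathbb E_QH(L_1,L_{\tilde Y})$. Replacing the arguments by $(L,l)=\mathbf 1_T(L_1,L_{\tilde Y})$ costs $O(p^{-14})$ in expectation. With $r=|L-1|+|l|$,

$$|H(L,l)-\tfrac12\phi''(\eta)l^2|\le C\min(r^2,r^3).$$

This is Taylor's formula for $r\le1/2$, and follows from $|H|\le C|l|$ otherwise. The right side is at most

$$C\sum_Z\big(|\Lambda_Z-\langle Z\rangle|^3+(\mathbf 1_TL_Z-\Lambda_Z)^2\big).$$

By (F4), (10) and $\varsigma\approx0$, its expectation is within the error allowed in (8). So is the cost of replacing $l$ by $\Lambda_{\tilde Y}$, by (10), and of replacing $V$ by $pv$. □

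#### 3.3.4. The exchange rate

The next lemma is a pointwise form of the replica-symmetric formula of [9–11]. We need it as a tool.

**Lemma 4** (Characteristics). *Each $G\in\mathcal G$ is concave in $s$, with $(1-t)/(s+K)\le\partial_sG\le2K$, and so extends to $s=0$. For $t>0$ and $s\ge0$,*

$$G(t,s)=\min_{r>0}\{G(0,s+r)+t\log(t/r)-t\}. \tag{11}$$

*If $r$ is a minimizer, then $v=t/r$ is a supergradient of $G(t,\cdot)$ at $s$. Moreover $\partial_sG=v$ along the segment $\{(t',s+(t-t')/v):0\le t'<t\}$, which we call a characteristic.*

*Proof.* Condition on $G_\omega$ lying in a slowly shrinking neighborhood of $G$. Then $F\approx G$ and $\mathbb EF\to G$. Since $\partial_s\mathbb EF=\mathbb EV/p$, concavity and the bounds follow from (3), (M) and $\mathbb E\|x\|^2\le2Kp$.

Write $\bar g=g_0+g_1$. We have

$$p\,\mathbb E\Delta F=-2\mathbb E\log\bar g(e^\top\tilde x)-\log(2\pi\mathrm e\,p/N).$$

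This is bounded, because $\bar g\le C$ and $\mathbb E(e^\top\tilde x)^2\le C$. Where $v=\partial_sG(t,s)$ exists, Lemmas 2 and 3 apply with $k=\lfloor tp\rfloor$. The variable $\log(\bar g/\varphi_{\bar v})(e^\top\tilde x)$ then tends to zero in probability. It has nonnegative mean and is at most $C+C(e^\top\tilde x)^2$, so its mean tends to zero. Hence $p\,\mathbb E\Delta F\to\log v$. By dominated convergence, for almost every $s$,

$$G(t,s)-G(0,s)=\int_0^t\log\partial_sG(t',s)\,dt'.$$

Let $v=\partial_sG$, and let a subscript $\gamma$ denote the average over $[s,s+\gamma]$. Then $G_\gamma$ is $C^1$, with $\partial_sG_\gamma=v_\gamma$ and $\partial_tG_\gamma=(\log v)_\gamma$. Integrate $\log v-cv\le-\log c-1$ along a line of slope $-c$ and let $\gamma\to0$. For $t'<t$ and $r>0$, this gives

$$G(t,s)\le G(t',s+r)+(t-t')\Big(\log\frac{t-t'}r-1\Big). \tag{12}$$

Conversely, solve $\dot\sigma=-1/v_\gamma(t',\sigma)$ backwards from $\sigma(t)=s$, for $s$ in a compact interval. The field is locally Lipschitz with linear growth. Along the solution, $\frac d{dt'}G_\gamma=(\log v)_\gamma-1$. With $r=\sigma(0)-s$, Jensen's inequality gives

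$$G_\gamma(t,s)\ge G_\gamma(0,s+r)+t\log(t/r)-t-\int_0^t\big[\log v_\gamma-(\log v)_\gamma\big](t',\sigma(t'))\,dt'.$$

The bracket tends to zero in $L^1_{\rm loc}$. The backward flow does not shrink distances, since $v_\gamma$ is non-increasing in $s$. So the last term tends to zero after integration in $s$. By continuity, (11) follows. The minimum is attained by the bounds on $\partial_sG$.

At a minimizer, (12) must be an equality on both parts of the segment cut at any $t'$. So the concave function $G(t',\cdot)$ is touched from below by a smooth function of slope $t/r$, and is differentiable there. Likewise, $G(t,\cdot)$ is touched from above at $s$ with slope $t/r$. □

Let $r$ be any minimizer of $G(0,r)-\alpha\log r$, which is (11) at $(\alpha,0)$. Lemma 4 gives $\alpha/(2K)\le r\le\alpha K/(1-\alpha)$, and

$$\partial_sG(\beta,s)\le\alpha/r\qquad\text{if }\beta>\alpha,\ s>0, \tag{13}$$
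$$\partial_sG(\beta,s)\ge\alpha/r\qquad\text{if }\beta<\alpha,\ s<(\alpha-\beta)/(2K). \tag{14}$$

For (13), follow the characteristic from $(\beta,s)$ back to $t=\alpha$ and use concavity. For (14), follow the one from $(\alpha,0)$ back to $t=\beta$.

#### 3.3.5. Transport of the Bayes error

**Lemma 5** (Transport). *Fix $\beta\in(0,1)$ and $s_1>0$, and let $d=\lfloor\beta p\rfloor$. Consider conditioned models and deterministic $G_p\in\mathcal G$ such that $\sup_\omega\sup_{s\le s_1}|G_\omega(\beta,s)-G_p(\beta,s)|\to0$. Let $v_p$ stay in a compact subset of $(0,\infty)$.*

*(a) If $\partial_sG_p(\beta,\cdot)\le v_p$ on $(0,s_1)$, then $R(d,s_1)\le R(0,\beta/v_p)+o(1)$.*

*(b) If $\partial_sG_p(\beta,\cdot)\ge v_p$ on $(0,s_1)$ and Assumption 3 holds, then $R(0,s_1+\beta/v_p)\le R(d,0)+o(1)$.*

*Proof.* **Step 1: choice of a characteristic.** Write $B=B_s$. Put $M_0=\langle\|B\|^2-ps\rangle/s^2$, $M_1=\langle Y(\|B\|^2-ps)\rangle/s^2$, and

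$$\mathcal M=\|b\|^2+\tfrac1p\operatorname{tr}\Sigma^2+p(\Delta\eta)^2+(\Delta M_0)^2+(\Delta M_1)^2.$$

By (3) and the orthogonality of martingale increments in $k$, $\frac1p\sum_{k<d}\int_I\mathbb E\mathcal M\,ds$ is bounded for each compact $I\subset(0,\infty)$.

We may assume $G_p\to G_*$. For $z\in[s_1/4,3s_1/4]$, let $v(z)$ be the right derivative of $G_*(\beta,\cdot)$ and let $\sigma_k(z)=z+(d-k)/(pv(z))$. The functions

$$z\mapsto\frac1p\sum_{k<d}\int_{s_1/4}^{\sigma_k(z)}\mathbb E\mathcal M\,ds$$

are bounded and non-decreasing, so they converge along a subsequence. Fix an interior point $z$ where the limit is differentiable and $v$ is continuous. Write $v=v(z)$ and $\sigma_k=\sigma_k(z)$.

Since $\sigma_k(\cdot)$ increases at least at unit rate, the average of $\mathbb E\mathcal M$ over the strip $|s-\sigma_k|\le\gamma$ has a limit superior bounded uniformly in small $\gamma$. Choose $\gamma=\gamma_p\to0$, with $\gamma_p\ge1/\log p$, slowly enough that the average stays bounded.

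Let $\varpi$ be a smooth probability density supported in $[-\frac12,\frac12]$. Put $\varpi_k(s)=\gamma^{-1}\varpi((s-\sigma_k)/\gamma)$ and

$$\overline{\mathbb E}Z=\frac1d\sum_{k<d}\int\varpi_{k+1}(s)\,\mathbb EZ(k,s)\,ds.$$

Then $\overline{\mathbb E}\mathcal M=O(1)$.

Every limit point of the $G_\omega$ agrees with $G_*$ on $\{\beta\}\times[0,s_1]$. By Lemma 4, all these limit points share the characteristics from differentiability points $z_-<z<z_+$. Between those two segments, $v(z_+)\le\partial_sG\le v(z_-)$. Letting $z_\pm\to z$, we see that Lemma 2 applies to every sequence $(k,s)$ in the strip. Hence (6)–(8) hold uniformly there.

**Step 2: second-order estimates.** By (6), $\|\Sigma\|^2/p^2\le\langle(\tilde x^\top\tilde x')^2\rangle/p^2\approx0$. Integrating the last identity of (3) against $\varpi_{k+1}$ gives

$$\overline{\mathbb E}\|A\|_F^2\le C/\gamma+2\overline{\mathbb E}b^\top\Sigma b=o(p).$$

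Put $\Xi=-\tilde x^\top B/s-V$, $J=\langle\tilde Y\Xi\rangle$ and $\chi=M_1-\eta M_0$. The vector $\tilde x+B/s=h_s/s-m$ is $\mathcal D$-measurable. This gives $\langle\Xi\rangle=0$ and $J=\langle\operatorname{tr}A-b^\top B/s\rangle$. Expanding its squared norm gives

$$\xi=2\Xi-\big(\|B\|^2-\langle\|B\|^2\rangle\big)/s^2,\qquad\rho=2J-\chi. \tag{15}$$

Apply (F2), given $(x,O)$, to the fields $m-x$ and $b$:

$$\mathbb E\Xi^2=\mathbb EV/s+\mathbb E\operatorname{tr}\Sigma^2,\qquad\mathbb EJ^2\le\mathbb E\|b\|^2/s+\mathbb E\|A\|_F^2.$$

Therefore $\overline{\mathbb E}\xi^2=O(p)$, $\overline{\mathbb E}\varsigma^2=O(1/p)$ and $\overline{\mathbb E}J^2=o(p)$.

**Step 3: summation.** For $\phi\in C^3[0,1]$, let $\bar R_k=\int\varpi_k(s)\,\mathbb E\phi(\eta_{k,s})\,ds$. Since $\varpi_{k+1}(s)=\varpi_k(s+1/(pv))$, Taylor's formula and integration by parts give

$$\bar R_{k+1}-\bar R_k=\int\varpi_{k+1}\Big[\mathbb E\Delta\phi(\eta)-\frac1{pv}\partial_s\mathbb E\phi(\eta)\Big]ds+O\big((p\gamma)^{-2}\big).$$

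The terms in $\|b\|^2$ from (3) and (8) cancel. Summing over $k$ and using Step 2,

$$\bar R_d-\bar R_0=\frac d{4p^2v^2}\,\overline{\mathbb E}\big[\phi''(\eta)\rho^2\big]+o(1). \tag{16}$$

The two observations thus differ only through $\rho$, the posterior covariance of the label with $\|x-m\|^2$.

For concave $\phi$, (16) gives $\bar R_d\le\bar R_0+o(1)$. Approximate $\min(\eta,1-\eta)$ uniformly by concave polynomials. The supports of $\varpi_d$ and $\varpi_0$ shrink to $z$ and $z+\beta/v$, and $R(k,s)$ is non-increasing in $s$. In case (a), $v\le\liminf v_p$, which proves (a). In case (b), $v\ge\limsup v_p$, so it remains to show $\overline{\mathbb E}\rho^2=o(p)$. By (15), it suffices to show $\overline{\mathbb E}\chi^2=o(p)$.

**Step 4: the remaining term vanishes.** Put $\psi_j=((e_j^\top n)^2-1)/\theta$. The sum $S=\sum_{j\le p}\psi_j=(\|n\|^2-p)/\theta$ is twice the derivative in $\theta$ of $\log\mathcal N(x;u,\theta I)$. Integration by parts in $\zeta$ gives

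$$\mathbb E[S\mid x,\omega,Y]=-\frac2\kappa\,\mathbb E\Big[\frac{\lambda'}\lambda(\zeta)\,\Big|\,x,\omega,Y\Big].$$

By Assumption 3, this is $o(\sqrt p)$ in $L^2$.

Next, condition on $(\mathcal D,Y,\omega,\theta)$, which reveals the sum of the independent Gaussians $\sqrt\theta\,\Pi n$ and $\Pi B/s$. Direct computation shows that $\sum_{j>k}\psi_j$ and $\|\Pi B\|^2-Ns$ have the same conditional mean. As $(I-\Pi)B$ is $\mathcal D$-measurable,

$$\Big\langle\tilde Y\sum_{j>k}\psi_j\Big\rangle=s^2\chi. \tag{17}$$

All moments of $\chi/\sqrt p$ and $M_0/\sqrt p$ are bounded. Using (17) at $k+1$ and the exchangeability of $e_1,\dots,e_{k+1}$, we get

$$s^2\mathbb E(\chi^+)^2+(k+1)\,\mathbb E[\tilde Y^+\chi^+\psi_{k+1}]=\mathbb E[\tilde Y^+\chi^+S]=o(p). \tag{18}$$

We show that the second term is nonnegative up to a negligible error.

Let $\hat\psi=\mathbb E[\psi_{k+1}\mid\mathcal D^+,Y]$ and $\Theta(t)=\exp\big(\frac s2(t-e^\top(h_s/s-m))^2\big)$. Given $(\mathcal D,e,Y,\omega,\theta)$, the density of $t=e^\top\tilde x$ is proportional to $\varphi_\theta(t-e^\top(u-m))/\Theta(t)$. At the true $t$, the ratio $\varphi_\theta''/\varphi_\theta$ of the first factor equals $\psi_{k+1}$. Averaging over $(\omega,\theta)$,

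$$\hat\psi=\frac{(g_Y\Theta)''}{g_Y\Theta}(t).$$

We compare this with the $\mathcal D^+$-measurable variable

$$\psi_*=\frac{(\varphi_{\bar v}\Theta)''}{\varphi_{\bar v}\Theta}(t)=\big(e^\top(\tilde x/\bar v+B)\big)^2+s-1/\bar v.$$

By (M), $\|g_i'''\|_1\le C$. So (F3) extends (7) to the first two derivatives. For $j=1,2$ and every $L$,

$$\mathbb E\,\mathbf 1_{|t|\le L}\Big|\frac{g_Y^{(j)}}{g_Y}-\frac{\varphi_{\bar v}^{(j)}}{\varphi_{\bar v}}\Big|(t)\le\sum_i\mathbb E\int_{-L}^L\Big|g_i^{(j)}-g_i\frac{\varphi_{\bar v}^{(j)}}{\varphi_{\bar v}}\Big|\to0.$$

Since $t$ and $\Theta'/\Theta=-e^\top B$ are tight, $\hat\psi-\psi_*\to0$ in probability. Both variables have bounded moments, so the convergence holds in $L^4$, uniformly on the strip.

Because $\mathbb E[\tilde Y^+|\mathcal D^+]=0$,

$$\mathbb E[\tilde Y^+\chi^+\psi_{k+1}]=\mathbb E[\tilde Y\chi(\psi_{k+1}-\psi_*)]+\mathbb E[(\tilde Y^+\chi^+-\tilde Y\chi)(\hat\psi-\psi_*)]. \tag{19}$$

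Now $\tilde Y^+\chi^+-\tilde Y\chi=\tilde Y^+\Delta\chi-\chi\Delta\eta$ and $\Delta\chi=\Delta M_1-\eta^+\Delta M_0-M_0\Delta\eta$. Both are $O(1)$ in $L^{4/3}(\overline{\mathbb E})$, because $\overline{\mathbb E}\mathcal M=O(1)$. By Hölder's inequality, the absolute value of the last term of (19) averages to $o(1)$.

In the other term, average over $e$, which is uniform on the unit sphere of $E_k$. By (17) and (15), this term equals

$$\frac1N\mathbb E\,\chi\Big[s^2\chi-\Big(\frac\rho{\bar v^2}-\frac{2sJ}{\bar v}+s^2\chi\Big)\Big]=\frac{\mathbb E\chi^2}{N\bar v^2}+O\Big(\frac{\mathbb E|\chi J|}p\Big).$$

The first part is nonnegative, and the second averages to $o(1)$. So (18) gives $\overline{\mathbb E}(\chi^+)^2=o(p)$. Since $\Delta\chi$ is bounded in $L^{4/3}$ and $\chi/\sqrt p$ in $L^4$, also $\overline{\mathbb E}\chi^2=o(p)$. □

#### 3.3.6. Conclusion of the proof

**Identification of $\delta_\alpha$.** By (5),

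$$\Psi_{\alpha,x}(1/r)=\mathbb E[F(0,r)|x]-\alpha\log r+\log(2\pi\mathrm e).$$

By Lemma 1, $\mathbb E[F(0,\cdot)|x]-G_\omega(0,\cdot)\to0$ in probability. The convergence is locally uniform, since $\mathbb E[F(0,\cdot)|x]$ is monotone by (4). Also $\log\delta_\alpha(x)$ is tight, because

$$\Psi_{\alpha,x}(\tau)\ge\log(2\pi(\tau+1/K))-(1-\alpha)\log\tau,\qquad\Psi_{\alpha,x}(1)\le C(1+\|x\|^2/p).$$

So in any joint limit in law with $G_\omega$, the variable $1/\delta_{\alpha'}(x)$ minimizes $G(0,r)-\alpha'\log r$. These minimizers are ordered in $\alpha'$, so regularity forces the minimizer at $\alpha$ to be unique for $\nu$-almost every $G$. Let $r_G$ be the largest minimizer at $\alpha$. Then $G\mapsto r_G$ is $\nu$-a.e. continuous, and

$$\delta_\alpha(x)\,r_{G_\omega}\to1\quad\text{in probability}. \tag{20}$$

**Cells.** Suppose $\mathsf t$ maps $\mathcal G$ into a compact metric space and is $\nu$-a.e. continuous. Suppose also that an observation estimates $\mathsf t(G_\omega)$ consistently. For any fixed finite partition whose boundaries are null for the limit law, that observation recovers the cell $\Gamma$ containing $\mathsf t(G_\omega)$ with probability tending to one. By a diagonal argument, this remains true for partitions with mesh tending to zero and at most $\log p$ cells.

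Cells of probability below $1/p$ can be ignored. Write $R_\Gamma$ for the error in the model conditioned on a cell. If $\mathsf t$ includes $G(\beta,\cdot)|_{[0,s_1]}$, Lemma 5 applies to every sequence of cells, hence uniformly over cells.

**Part (i).** Fix $\beta\in(\alpha\mathrm e^\varepsilon,\alpha_+)$ and $s_1>0$, and put $d=\lfloor\beta p\rfloor$. Take $\mathsf t(G)=(G(\beta,\cdot)|_{[0,s_1]},\,r_G)$.

By (5), $\mathcal D_{d,s_1}$ estimates $G_\omega$ consistently on $[0,\beta]\times[0,s_1]$. By (11), $\partial_tG(\alpha,0)=\log(\alpha/r_G)$ for $\nu$-a.e. $G$, so difference quotients also estimate $r_{G_\omega}$.

Pick a representative profile in each cell, with minimizer $r_\Gamma$. By (13) and Lemma 5(a),

$$R(d,s_1)\le\sum_\Gamma\mathbb P[\Gamma]R_\Gamma(d,s_1)+o(1)\le\sum_\Gamma\mathbb P[\Gamma]R_\Gamma(0,\beta r_\Gamma/\alpha)+o(1).$$

Since $U$ has a density, (20) lets us replace $\tau$ by $\mathrm e^U/r_\Gamma$ at a cost $o(1)$ in total variation. This variance exceeds $\alpha/(\beta r_\Gamma)$, so the resulting observation can be simulated from $(\Gamma,h_{\beta r_\Gamma/\alpha})$. Hence $R(d,s_1)\le R^{\rm N}(\tau)+o(1)$.

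It remains to simulate $h_{s_1}$ from the $j=\lfloor\alpha_+p\rfloor-d$ spare rows $W'$. Let $y=W'x$ and $c=\|y\|^2/j^2$, so that $c\le C$ w.o.p. Given $(x,y)$, the vector $W'^\top y/j$ is Gaussian with mean $x\|y\|^2/(j\|x\|^2)$ and covariance $c(I-xx^\top/\|x\|^2)$. Its mean is at expected distance $O(1)$ from $x$.

For small $s_1$, add independent white noise of variance $1/s_1-c$. The covariance then differs from $I/s_1$ in only one direction. So the result is within $C\sqrt{s_1}+o(1)$ of $\mathcal N(x,I/s_1)$ in expected total variation. Therefore $R^{\rm P}(\alpha_+)\le R(d,s_1)+C\sqrt{s_1}+o(1)$. Let $s_1\to0$.

**Part (ii).** Put $\beta=\alpha_-$ and $d=\lfloor\beta p\rfloor$. Fix $0<s_1<(\alpha\mathrm e^{-\varepsilon}-\beta)/(2K)$ and take $\mathsf t(G)=G(\beta,\cdot)|_{[0,s_1]}$. There is $c>0$ such that, for all $G\in\mathcal G$,

$$s_1+\beta r_G/\alpha\le\mathrm e^{-\varepsilon}r_G-c. \tag{21}$$

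By adding a Brownian bridge, the noisy observation yields $(h_s)_{s\le1/\tau}$. By (20), $1/\tau\ge\mathrm e^{-\varepsilon}r_{G_\omega}-c/2$ with probability tending to one.

By (14) and Lemma 4, the minimum in (11) at $(\beta,s)$, $s\le s_1$, is attained with $s+r\le s_1+\beta r_G/\alpha$. By (5) and (21), we can estimate $G_\omega(0,\cdot)$ up to $1/\tau$, which covers this range. So the noisy observation estimates $\mathsf t(G_\omega)$ and recovers $\Gamma$.

In each cell, pick a representative whose minimizer $r_\Gamma$ is within $1/p$ of the infimum of $r_G$ over the cell. Then $s_1+\beta r_\Gamma/\alpha\le1/\tau$ with probability tending to one. By (14) and Lemma 5(b),

$$R^{\rm N}(\tau)\le\sum_\Gamma\mathbb P[\Gamma]R_\Gamma(0,s_1+\beta r_\Gamma/\alpha)+o(1)\le\sum_\Gamma\mathbb P[\Gamma]R_\Gamma(d,0)+o(1)\le R^{\rm P}(\beta)+o(1).$$

**Part (iii).** Given $(Y,u,\theta)$, the observed coordinates of $x-\mathbb Eu$ are Gaussian with covariance $\theta I$. Replacing $O$ by $O'$ therefore changes their joint law with $Y$, in total variation, by at most

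$$C\,\mathbb E\|(O-O')^\top(u-\mathbb Eu)\|\le C\|\operatorname{Cov}u\|^{1/2}\|O-O'\|_F.$$

The conditional error is thus $o(\sqrt p)$-Lipschitz in $O$, and (F1) concludes the proof. □

### 3.4. Implications and examples

The first implication needs no regularity: the two error curves agree.

**Corollary 1.** *Under Assumptions 1–3, with an absolute constant $C$,*

$$\limsup_p\int_0^1\big|R^{\rm P}(\alpha)-R^{\rm N}(\delta_\alpha(x)\mathrm e^U)\big|\,d\alpha\le C\varepsilon.$$

*Proof.* Apply Helly's theorem to $R^{\rm P}$ and to $\alpha\mapsto\mathbb E\arctan\delta_\alpha(x)$. Along a subsequence, $R^{\rm P}$ has a monotone limit $R_\infty$, and all but countably many $\alpha$ are regular. For regular $\alpha<\mathrm e^{-2\varepsilon}$, Theorem 1 bounds the limit superior of the integrand by $R_\infty(\alpha\mathrm e^{-2\varepsilon})-R_\infty(\alpha\mathrm e^{2\varepsilon})$. This integrates to $O(\varepsilon)$. □

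When (2) concentrates, a single deterministic noise level suffices.

**Corollary 2.** *Let Assumptions 1–3 hold. Suppose $\Psi_{\alpha,x}$ converges pointwise in probability to a deterministic function with a unique minimizer $\delta$. Then, for all $0<\tau_-<\delta<\tau_+$,*

$$R^{\rm N}(\tau_-)-o(1)\le R^{\rm P}(\alpha)\le R^{\rm N}(\tau_+)+o(1).$$

*The upper bound does not need Assumption 3.*

*Proof.* For all but countably many $\alpha'$, the limit of $\Psi_{\alpha',x}$ has a unique minimizer $\delta'$, and $\delta'\to\delta$ as $\alpha'\to\alpha$. Such $\alpha'$ are regular, and $\delta_{\alpha'}(x)\mathrm e^U$ may be replaced by $\delta'\mathrm e^U$. Apply Theorem 1 at such ratios on either side of $\alpha$, with $\varepsilon$ small. □

**Gaussian data have the largest equivalent noise.** If all 1-Lipschitz functions of $x$ have variance $o(p)$, then (2) concentrates around its mean. By the I-MMSE identity [20], minimizers of that mean satisfy

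$$\mathbb E\big\|x-\mathbb E[x\mid x+\sqrt\delta g]\big\|^2=\alpha p\,\delta.$$

If $x$ has covariance $\mathbf C$, the left side is at most $\delta\operatorname{tr}\mathbf C(\mathbf C+\delta I)^{-1}$, with equality for Gaussian data. So $\delta\le\delta_d$ for $d=\alpha p$, and Gaussian data give exactly the equation in (1).

**Independent non-Gaussian features.** Take equal priors, $\theta_0=\sigma^2$ and $u=(Y-\frac12)\mu+w$, under Assumptions 1–3. Let the $w_i$ be i.i.d., bounded, symmetric and independent of $Y$, with $\operatorname{Var}w_1+\sigma^2=1$. Let $\|\mu\|>0$ be fixed and $\max_i|\mu_i|\to0$.

Let $\mathsf h(\tau)$ and $\mathcal I(\tau)$ be the entropy and Fisher information of $w_1+\sqrt{\sigma^2+\tau}\,g_1$. By the law of large numbers, (2) converges to $2\mathsf h(\tau)-(1-\alpha)\log\tau$. Suppose its minimizer $\delta$ is unique. Then $\mathcal I(\delta)=2\mathsf h'(\delta)=(1-\alpha)/\delta$.

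Moreover $R^{\rm N}(\tau)\to\Phi[-\frac12\|\mu\|\sqrt{\mathcal I(\tau)}]$. The lower bound is local asymptotic normality with $\theta$ revealed. The upper bound is attained by the sign of the $\mu$-weighted sum of scores, whose centering does not depend on $\theta$ by symmetry. Corollary 2 gives

$$R^{\rm P}(\alpha)\to\Phi\Big[-\tfrac12\|\mu\|\sqrt{(1-\alpha)/\delta}\Big].$$

Unless $w_1=0$, the Cramér–Rao inequality gives $\mathcal I(\delta)>1/(1+\delta)$, that is, $(1-\alpha)/\delta>\alpha$. The optimal error is then strictly below the value $\Phi[-\frac12\|\mu\|\sqrt\alpha]$ given by (1).

**Assumption 3 is sharp.** Take $u=0$, equal priors and $\theta_0=1\pm c/\sqrt p$ according to the class. Let $\zeta$ be symmetric and $\kappa=c'/\sqrt p$, with $0\le c'<c$. Then $\delta=(1-\alpha)/\alpha$. Both Bayes rules threshold a squared norm, and the central limit theorem gives

$$R^{\rm P}(\alpha)\to\mathbb E\,\Phi\big[-(c+c'\zeta)\sqrt{\alpha/2}\big],\qquad R^{\rm N}(\delta)\to\mathbb E\,\Phi\big[-(c+c'\zeta)\,\alpha/\sqrt2\big].$$

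Projection is strictly better here, so part (ii) can fail when $\kappa\sqrt p$ equals any given constant. This agrees with the observation in [7] that a projection retains a fraction $\alpha$ of the information on a Gaussian scale, but only $\alpha^2$ of that on covariance shape.

## 4. CONCLUSIONS AND FUTURE WORKS

For general class distributions, a Gaussian projection to a proportional dimension is at least as informative about the label as white noise of variance $\delta_\alpha(x)$. Under a vanishing uncertainty in the noise level, the two are equally informative. The number of projections needed to reach a given error can therefore be read from a problem that contains no random matrix.

The result concerns known distributions and gives neither a convergence rate nor an efficient classifier. It also leaves open the non-Gaussian projection matrices that [1] covers for LDA, and a closed form for the correction in (16) when the noise level is known exactly.
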